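\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The HSS and WR-HSS iteration methods for weak solutions:\\
sharp energy estimates, convergence and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hermitian/skew-Hermitian splitting (HSS) iteration, started from zero, for $(H+S)x=f$ in Hilbert space. Here $H$ is self-adjoint and positive definite, $S$ is maximal accretive, and both may be unbounded. The setting contains the waveform relaxation version, WR-HSS. We show that the best universal constant in the energy estimate for the $k$-th Hermitian half step is exactly $(1+G_k)/2$, where $G_k\sim\pi^{-1}\log k$ is Landau's constant. We then consider unsteady convection--diffusion with a bounded, measurable, symmetric, uniformly elliptic diffusion matrix and a bounded divergence-free velocity, both depending on space and time. The half-step iterates converge in the energy norm to every weak solution, for every parameter. The constant in the error bound is $O(\kappa+\log(1+\Pe))$, where $\kappa$ is the contrast of the diffusion and $\Pe$ is the P\'eclet number. It is uniform over conforming Galerkin and backward Euler discretizations, and its order in $\Pe$ is optimal. Boundedness of the velocity cannot be dropped. In two or more dimensions we construct a well-posed problem, with smooth data and a velocity that is smooth for $t>0$, whose iterates are unbounded in $L^2$ for every parameter and every under-relaxation.
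\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain and let $0<T\le\infty$. This paper concerns the iterative solution of
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
\partial_tu-\nabla\cdot[a(x,t)\nabla u]+b(x,t)\cdot\nabla u=f&\mbox{in }\Omega\times(0,T),\\
u=0&\mbox{on }\partial\Omega\times(0,T)\mbox{ and at }t=0.
\end{array}\right.
\end{equation}
The matrix $a$ is real, symmetric and measurable, with $0<a_0I\le a\le\kappa a_0I$, and the real velocity $b$ is divergence free. For bounded $b$, each $f\in L^2(0,T;H^{-1}(\Omega))$ determines a unique weak solution in $L^2(0,T;H^1_0(\Omega))$ \cite{DL}. Its energy norm is at most the dual norm of $f$, however strong the convection is.

The HSS method of Bai, Golub and Ng \cite{BGN} is the Peaceman--Rachford iteration \cite{PR} for the Hermitian part $H$ and the skew-Hermitian part $S$ of a positive definite matrix. It converges for every parameter $\alpha>0$, with a factor $\sigma(\alpha)<1$ determined by $H$. Yang \cite{Yang} formulated the method for operators in Hilbert space and obtained the WR-HSS method by putting the time derivative into $S$. For spatial discretizations with time-independent coefficients, Yang proved that the error contracts by $\sigma(\alpha)$ in the norm $\|(\alpha I+S)\,\cdot\,\|$. The discrete-time method was left for future work.

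This theory does not survive mesh refinement. The factor $\sigma(\alpha)$ tends to one, the norm $\|(\alpha I+S)u\|$ is infinite for a general weak solution, and a direct conversion to the energy norm costs a negative power of the mesh size. So the theory does not tell whether the operator method converges, or whether the iterates obey the energy estimate of the equation that they solve.

The closest convergence theorem for unbounded operators is that of Lions and Mercier \cite{LM}. It needs a solution in the domains of both operators, which for (\ref{pde}) means $\partial_tu+b\cdot\nabla u\in L^2$. Regularity of this kind can fail for symmetric time-dependent forms even when $f\in L^2$ \cite{Fackler}. Schatzman \cite{Schatzman} studied the stability of the Peaceman--Rachford formula for two self-adjoint operators under commutator conditions. Ryu, Liu and Yin \cite{RLY} treated Douglas--Rachford iterations without fixed points in convex minimization, where there is no skew part. The analyses in \cite{BGST,GH,GLMS} concern matrices, and preconditioned, modified or Krylov methods. To our knowledge, neither question above has been answered.

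We answer both. Let $y_k=x^{(k+1/2)}$ be the result of the Hermitian half step when the initial guess is zero, and let $x_\star$ be the solution. Write $\|\cdot\|_V$ for the energy norm and $\|\cdot\|_*$ for its dual.
\begin{enumerate}
\item For every positive definite self-adjoint $H$ and maximal accretive $S$,
\[
\|y_k\|_V\le\frac{1+G_k}{2}\,\|f\|_*,\qquad G_k=\sum_{j=0}^k16^{-j}\binom{2j}{j}^2 .
\]
For each $k\ge1$ the constant is best possible, already for (\ref{pde}) with $d\ge2$, $a=I$ and smooth $b$ (Theorems \ref{th-freq} and \ref{th-sharp}).
\item If $b$ is bounded, then $y_k\to x_\star$ in the energy norm for all $\alpha$ and $f$, and
\[
\|y_k-x_\star\|_V\le C\bigl(\kappa+\log(1+\Pe)\bigr)\,\sigma(\alpha)^k\,\|f\|_*
\]
with an absolute constant $C$. The estimate holds for (\ref{pde}), where $\sigma(\alpha)=1$, and for its Galerkin and backward Euler discretizations, where $\sigma(\alpha)<1$ (Theorems \ref{th-time} and \ref{th-appl}). For $d\ge2$ the logarithm is necessary (Theorem \ref{th-sharp}).
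\item If $d\ge2$ and $b$ may be unbounded as $t\to0$, the iterates can be unbounded in $L^2$ for all $\alpha$ at once. This happens with smooth $f$, and with a convection term whose form bound relative to the diffusion is arbitrarily small (Theorem \ref{th-div}). Thus the operator version of the HSS method is not unconditionally convergent.
\end{enumerate}

The starting point is that the $y_k$ are partial sums of the Taylor series of a bounded analytic function. Up to normalization, this is a characteristic function in the sense of Sz.-Nagy and Foias \cite{NF}. Landau's theorem \cite{Landau} then gives the first estimate, and a continuous version of Fej\'er's example \cite{Fejer} gives the divergence. We realize the required functions by rapidly oscillating shear flows. That such flows create memory terms is known from homogenization \cite{AHZ,Tartar}. The convergence theorem needs a different argument, which shows that the iteration cannot store the energy of a short input for long.

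Section 2 defines the methods for weak data. Section 3 contains the convergence analysis, and Section 4 applies it to (\ref{pde}) and its discretizations. The examples are constructed in Section 5, and Section 6 concludes.

\medskip
{\bf Notations:} $X$ is a complex Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For a self-adjoint $H\ge\mu I$ with $\mu>0$, we put $V=D(H^{1/2})$ and $\|v\|_V=\|H^{1/2}v\|$. The dual space $V^*\supset X$ has the norm $\|f\|_*=\|H^{-1/2}f\|$, and $(\cdot,\cdot)$ also denotes the pairing. We regard $H$ as a map from $V$ to $V^*$. An operator $S$ is \emph{maximal accretive} if $\re(Sv,v)\ge0$ on $D(S)$ and $I+S$ is onto. Skew-adjoint operators are examples. For sequences, $\Delta u_k=u_k-u_{k-1}$. The relation $A\lesssim B$ means $A\le CB$ with an absolute constant $C$.

\section{The HSS method and the WR-HSS method for weak data}

\subsection{The HSS method}

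Let $H\ge\mu I$ be self-adjoint, let $S$ be maximal accretive, and let $f\in V^*$.

\medskip
{\bf The HSS method.} {\it Fix $\alpha>0$ and put $x^{(0)}=0$. For $k=0,1,2,\ldots$, find $x^{(k+\frac12)}\in V$ and $x^{(k+1)}\in D(S)$ from}
\begin{equation}\label{hss}
\left\{\begin{array}{lll}
(\alpha I+H)\,x^{(k+\frac12)}&=&(\alpha I-S)\,x^{(k)}+f,\\
(\alpha I+S)\,x^{(k+1)}&=&(\alpha I-H)\,x^{(k+\frac12)}+f.
\end{array}\right.
\end{equation}

Put $y_k=x^{(k+\frac12)}$ and $z_k=(\alpha I-S)x^{(k)}$. The second right-hand side equals $2\alpha y_k-z_k$ and so lies in $X$. Hence the method is well defined. It is the case $f_k\equiv f$ of
\begin{equation}\label{sys}
y_k=(\alpha I+H)^{-1}(z_k+f_k),\qquad z_{k+1}=U(2\alpha y_k-z_k),\qquad z_0=0,
\end{equation}
where $U=2\alpha(\alpha I+S)^{-1}-I$ is a contraction. Since $\alpha y_k-z_k=f_k-Hy_k$,
\begin{equation}\label{energy}
\|z_{k+1}\|^2\le\|z_k\|^2+4\alpha\bigl(\re(f_k,y_k)-\|y_k\|_V^2\bigr).
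\end{equation}
As in \cite{BGN,Yang}, we write
\[
\sigma(\alpha)=\|(\alpha I-H)(\alpha I+H)^{-1}\|.
\]
This number is less than one if $H$ is bounded, and equals one otherwise.

For $x\in V\cap D(S)$ we have $\|x\|_V\le\|(H+S)x\|_*$. We call the problem \emph{well posed} if $(H+S)(V\cap D(S))$ is dense in $V^*$. The solution map then extends by continuity to a map $f\mapsto x_\star$ on $V^*$, with $\|x_\star\|_V\le\|f\|_*$.

\subsection{The WR-HSS method}

The WR-HSS method is (\ref{hss}) in a space of functions of $x$ and $t$. The operator $H$ is the diffusion, and $S$ is the sum of the time derivative $S_0$ and the convection $N$. We use only the following structure.

\medskip
{\bf Assumption (A).} {\it There are operators $H_0$, $S_0$, $N$ and numbers $\kappa\ge1$, $\beta\ge0$ such that:
\begin{itemize}
\item $H_0$ is self-adjoint with form domain $V$, and $H_0\le H\le\kappa H_0$;
\item $S_0$ is maximal accretive, and its resolvents commute with $H_0^{-1}$;
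\item $N:V\to X$ satisfies $\|Nv\|\le\beta\|v\|_V$ and $(Nu,v)=-(u,Nv)$ for $u,v\in V$;
\item $S$ extends $S_0+N$ from $V\cap D(S_0)$, and $S^*$ extends $S_0^*-N$ from $V\cap D(S_0^*)$.
\end{itemize}
The P\'eclet number is $\Pe=\beta/\sqrt\mu$.}

\medskip
Neither $H$ nor $N$ is required to commute with $S_0$.

\begin{lemma}\label{lem-wp}
Under (A), the set $(H+S)(V\cap D(S_0))$ is dense in $V^*$. In particular, the problem is well posed.
\end{lemma}

{\em Proof.} Suppose that $v\in V$ annihilates this set, and put $v_\varepsilon=(I+\varepsilon S_0)^{-1}v$. The resolvent commutes with $H_0^{1/2}$, so $v_\varepsilon\to v$ in $V$ as $\varepsilon\downarrow0$. Moreover,
\[
\re(S_0v_\varepsilon,v)=\re(S_0v_\varepsilon,v_\varepsilon)+\varepsilon\|S_0v_\varepsilon\|^2\ge0 .
\]
Thus $\re((H+N)v_\varepsilon,v)\le0$, and in the limit $\|v\|_V^2\le0$. \hfill$\square$

\section{Convergence analysis}

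The words ``frequency'' and ``time'' in this section refer to the iteration index $k$.

\subsection{Analysis in the frequency domain}

No structural assumption is needed here. For $|\zeta|<1$ define the bounded operator
\begin{equation}\label{Z}
Z(S)=\alpha(I-\zeta U)(I+\zeta U)^{-1}=\alpha wI+(1-w^2)\,S\Bigl(I+\frac w\alpha S\Bigr)^{-1},\qquad w=\frac{1-\zeta}{1+\zeta}.
\end{equation}
It is accretive, because $\re((I-\zeta U)u,(I+\zeta U)u)=\|u\|^2-\|\zeta Uu\|^2\ge0$. Therefore
\[
F(\zeta)=(H+Z(S))^{-1}:V^*\to V
\]
exists, is analytic in $\zeta$ and has norm at most one. For $f_k\equiv f$, the sequences in (\ref{sys}) grow at most linearly. Multiplying by $\zeta^k$, summing and eliminating $z$, we obtain
\begin{equation}\label{gen}
\sum_{k\ge0}y_k\zeta^k=\frac{F(\zeta)f}{1-\zeta}.
\end{equation}
Thus $y_k$ is the sum of the Taylor coefficients of $F(\zeta)f$ of orders $0,\ldots,k$.

\medskip
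{\bf Landau's theorem} \cite{Landau}. {\it Let $c_j=4^{-j}\binom{2j}{j}$ and $G_k=\sum_{j\le k}c_j^2$. If $\sum h_j\zeta^j$ has modulus at most one in the unit disc, then $|h_0+\cdots+h_k|\le G_k$. The polynomial $\Pi_k(\zeta)=\sum_{j\le k}c_j\zeta^j$ has no zero in the closed disc, and $h_0+\cdots+h_k=G_k$ for the Blaschke product $B_k(\zeta)=\zeta^k\Pi_k(1/\zeta)/\Pi_k(\zeta)$. Moreover, $G_k\sim\pi^{-1}\log k$.}

\medskip
Let $g=H^{-1/2}f$ and $u=F(\zeta)f$. Accretivity of $Z(S)$ gives $\|u\|_V^2\le\re(f,u)$, which is equivalent to $\|2H^{1/2}u-g\|\le\|g\|$. We apply Landau's theorem to the inner product of $2H^{1/2}u-g$ with an arbitrary unit vector and get
\[
\|2H^{1/2}y_k-g\|\le G_k\|g\| .
\]

Next, summing (\ref{energy}) and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{ms}
\sum_{j\le k}\|y_j\|_V^2\le(k+1)\|f\|_*^2 .
\end{equation}
If $f=(H+S)x$ with $x\in V\cap D(S)$, then $y=x$, $z=(\alpha I-S)x$ is a stationary solution of the recursion (\ref{sys}). We subtract it and use (\ref{energy}) with zero input. This is the argument of \cite{LM}, and it gives
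\begin{equation}\label{dense}
4\alpha\sum_{k\ge0}\|y_k-x\|_V^2\le\|(\alpha I-S)x\|^2 .
\end{equation}
For a well-posed problem such $f$ are dense. Combining this with (\ref{ms}) and with the Banach--Steinhaus theorem, we have proved the following.

\begin{theorem}\label{th-freq}
Let $H\ge\mu I$ be self-adjoint, let $S$ be maximal accretive, and let $\alpha>0$. The half-step iterates of (\ref{hss}) satisfy
\[
\|y_k\|_V\le\frac{1+G_k}{2}\,\|f\|_*,\qquad f\in V^*,\quad k\ge0 .
\]
If the problem is well posed, then $(k+1)^{-1}\sum_{j\le k}\|y_j-x_\star\|_V^2\to0$ for every $f\in V^*$. In that case, $y_k\to x_\star$ in $V$ for every $f$ if and only if the maps $f\mapsto y_k$ from $V^*$ to $V$ are uniformly bounded.
\end{theorem}

\subsection{Analysis in the time domain}

We now bound the maps $f\mapsto y_k$ uniformly under (A). Dividing $H,H_0,S,S_0,N$ and $f$ by $\alpha$ changes none of $y_k$, $\kappa$, $\Pe$, $\sigma=\sigma(\alpha)$ and $\|y_k\|_V/\|f\|_*$. So we take $\alpha=1$. By enlarging $\beta$ we may also assume $\Pe\ge1$. Put
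\[
P=(I-H)(I+H)^{-1},\qquad D=2H^{1/2}(I+H)^{-1},\qquad\cT=UP .
\]
Then $P^2+D^2=I$ and $\|\cT\|\le\sigma$. In terms of the input $g_k=H^{-1/2}f_k$ and the output $o_k=2H^{1/2}y_k-g_k$, relations (\ref{sys}) and (\ref{energy}) read
\begin{equation}\label{coll}
z_{k+1}=\cT z_k+UDg_k,\qquad o_k=Dz_k-Pg_k,\qquad\|z_{k+1}\|^2+\|o_k\|^2\le\|z_k\|^2+\|g_k\|^2 .
\end{equation}
Define $q(z)=(2\|z\|\,\|z-\cT z\|)^{1/2}$. Since $\|Dz\|^2\le\|z\|^2-\|\cT z\|^2$, we have
\begin{equation}\label{q}
\|Dz\|\le q(z),\qquad q(\cT z)\le\sigma q(z).
\end{equation}

All sequences are extended by zero to negative indices. A \emph{pulse of length $n$} is an input $g_k=\phi_kg$, where $\|g\|=1$ and the scalars $\phi_k$ vanish outside $0\le k<n$ and satisfy $|\Delta^j\phi_k|\lesssim n^{-j}$ for $j=0,1,2$. The system commutes with $\Delta$, so (\ref{coll}) gives, for a pulse,
\begin{equation}\label{pulse}
\sup_k\|\Delta^jz_k\|^2+\sum_k\|\Delta^jo_k\|^2+\sum_k\|\Delta^jy_k\|_V^2\lesssim n^{1-2j},\qquad j=0,1,2 .
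\end{equation}
Write $E_k=\|z_k\|^2$. From $\|o_k\|^2\le2\|o\|_{\ell^2}\|\Delta o\|_{\ell^2}$, and from $z_k-\cT z_k=-\Delta z_{k+1}$ for $k\ge n$, we deduce
\begin{equation}\label{pulse2}
\|o_k\|\lesssim1\quad(k\ge0),\qquad q(z_k)\lesssim(E_k/n)^{1/4}\lesssim1\quad(k\ge n).
\end{equation}
Up to time $k$, a constant input is a sum of about $\log k$ pulses. The next lemma shows that most of them have left little energy in the system by then.

\begin{lemma}\label{lem-decay}
Assume (A) and $\alpha=1$. Put $M=\sqrt\kappa$, $\gamma=1/(4M+1)$ and
\[
\vartheta_n'=\min\Bigl\{\frac{\beta}{\sqrt n},\sqrt{\frac n\mu}\Bigr\},\qquad
\vartheta_n''=\min\Bigl\{\beta\sqrt n,\frac1{\sqrt{\mu n}}\Bigr\}.
\]
For a pulse of length $n$ and every $k\ge n$,
\begin{equation}\label{decay}
\frac{E_k}{n}\lesssim\Bigl(\frac nk\Bigr)^\gamma+\min\{1,\kappa(\vartheta_n')^{\gamma/2}\}+\min\{1,\kappa(\vartheta_n'')^{\gamma/2}\}.
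\end{equation}
\end{lemma}

{\em Proof.} Let $U_0=2(I+S_0)^{-1}-I$. The powers of $U_0$ and the operator $(I+S_0^*)^{-1}$ are contractions that commute with $H_0^{-1}$. Hence they have norm at most $M$ on $V$ and on $V^*$. Put
\[
p_k=z_k-y_k=Hy_k-f_k,\qquad s_k=\tfrac12(\|o_k\|+\|g_k\|),\qquad A_k=n+\sum_{i<k}s_i .
\]
We have $2H^{1/2}y_k=o_k+g_k$ and $2H^{-1/2}p_k=o_k-g_k$. Therefore $\|y_k\|_V\le s_k$ and $\|p_k\|_*\le s_k$, while $s_k\lesssim1$ and $A_n\lesssim n$. Fix an integer $K\ge n$. In Steps 1--3 we take $k\le K$.

\emph{Step 1: a decomposition of $z_k$ in $V+X$.} Define $v_0=0$ and $v_{k+1}=U_0(2y_k-v_k)$. Then
\[
\|\Delta^jv_k\|_V\le2M\sum_{i<k}\|\Delta^jy_i\|_V,
\]
and in particular $\|v_k\|_V\le2MA_k$. The vector
\[
\xi_k=(I+S_0)^{-1}(2y_k-v_k)=y_k+\tfrac12\Delta v_{k+1}
\]
lies in $V\cap D(S_0)$. It satisfies $(I+S)\xi_k=2y_k-v_k+N\xi_k$ and $(I-S)\xi_k=v_{k+1}-N\xi_k$, whence
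\[
v_{k+1}-N\xi_k=U(2y_k-v_k+N\xi_k).
\]
Subtracting this from (\ref{sys}) and writing $d_k=z_k-v_k$, we get
\[
d_{k+1}+N\xi_k=-U\bigl[(d_k+N\xi_{k-1})+N\Delta\xi_k\bigr].
\]
It follows that $\|d_k\|\le2\beta\sum_{i<k}\|\Delta\xi_i\|_V$. By (\ref{pulse}) and the Cauchy--Schwarz inequality, $\sum_{i<K}\|\Delta y_i\|_V\lesssim(K/n)^{1/2}$ and $\|\Delta^2v_k\|_V\lesssim MK^{1/2}n^{-3/2}$. Consequently
\[
\|d_k\|\lesssim\beta M(K/n)^{3/2}.
\]

\emph{Step 2: a bound for $z_k$ in $V^*$.} For $v\in V$, the assumption on $S^*$ gives
\[
(U^*-U_0^*)v=2(I+S^*)^{-1}N(I+S_0^*)^{-1}v .
\]
By duality, $U-U_0$ has norm at most $2\beta M$ from $X$ to $V^*$. Now
\[
z_{k+1}=U_0z_k-2U_0p_k+(U-U_0)(2y_k-z_k),
\]
and $\|2y_k-z_k\|=\|Pz_k+Dg_k\|\lesssim\sqrt n$. Hence, with $C$ denoting absolute constants,
\[
\|z_k\|_*\le2MA_k+C\beta\kappa K\sqrt n .
\]

\emph{Step 3: the stored energy.} Let $n\le k\le K$ and write
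\[
E_k=(v_k,p_k)+(d_k,p_k)+(z_k,y_k).
\]
The first term has modulus at most $2MA_ks_k$. In the second we use $\|p_k\|=\|H(I+H)^{-1}z_k\|\lesssim\sqrt n$. The third is bounded both by $\|z_k\|_*s_k$ and by $\|z_k\|s_k/\sqrt\mu$. Altogether,
\begin{equation}\label{stored}
E_k\le4MA_ks_k+n\delta,\qquad\delta=C\kappa(K/n)^{3/2}\tau,\qquad\tau=\frac\beta{\sqrt n}+\vartheta_n'' .
\end{equation}

\emph{Step 4: decay.} We claim that
\begin{equation}\label{claim}
E_K/n\lesssim(n/K)^\gamma+\delta .
\end{equation}
We may suppose that $K\ge2n$ and $E_K>2n\delta$. For $k\ge n$, (\ref{coll}) gives $E_{k+1}\le E_k-4s_k^2$. Thus $E_k\ge E_K$ for $n\le k\le K$, and (\ref{stored}) yields $E_k\le8MA_ks_k$. Since $\log(A_{k+1}/A_k)\le s_k/A_k$,
\[
E_{k+1}\le E_k\Bigl(1-\frac{s_k}{2MA_k}\Bigr)\le E_k\Bigl(\frac{A_k}{A_{k+1}}\Bigr)^{1/(2M)}.
\]
So $e=E_K/n$ satisfies $e\lesssim(n/A_K)^{1/(2M)}$. On the other hand,
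\[
A_{k+1}^2-A_k^2\ge2A_ks_k\ge E_K/(4M),
\]
and summation gives $A_K^2\ge Kne/(8M)$. As $(8M)^{1/(4M)}\lesssim1$, we obtain $e\lesssim(n/(Ke))^{1/(4M)}$. This proves (\ref{claim}).

Finally, let $k\ge n$ be arbitrary. If $\tau\le1$, take $K=\min\{k,\lceil n\tau^{-1/2}\rceil\}$. Then $E_k\le E_K$ and $\delta\lesssim\kappa\tau^{1/4}$, so that
\[
E_k/n\lesssim(n/k)^\gamma+\kappa\tau^{\gamma/2}.
\]
For $\tau>1$ this inequality is trivial. Together with $E_k\lesssim n$, it proves (\ref{decay}) when $\vartheta_n'=\beta/\sqrt n$. In the other case we use $\|D\|\le2/\sqrt\mu$ in (\ref{coll}). This gives $\|z_k\|\lesssim n/\sqrt\mu$, so $E_k/n\lesssim\min\{1,(\vartheta_n')^2\}$, and (\ref{decay}) holds again. \hfill$\square$

\medskip
We return to the constant input $g_k\equiv g=H^{-1/2}f$, with $\|g\|=1$. Fix a smooth function $\phi$ on $[0,\infty)$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For a power of two $m$ and for $k\ge0$,
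\[
1=\phi(k)+\sum_{n=2,4,\ldots,m}\bigl[\phi(k/n)-\phi(2k/n)\bigr]+\bigl[1-\phi(k/m)\bigr].
\]
This splits the input into pulses of lengths $n=1,2,4,\ldots,m$, with states $z^n_k$, and a ramp, with state $z^{\rm r}_k$. The ramp input equals $g$ for $k\ge m$.

Each of the intervals $[\mu,\beta^2]$ and $[\beta^{-2},\mu^{-1}]$ contains at most $1+2\log_2\Pe$ powers of two. Below the first interval $\vartheta_n'\le\sqrt{n/\mu}<1$, and above it $\vartheta_n'\le\beta/\sqrt n<1$. The same holds for $\vartheta_n''$ and the second interval, with the bounds $\beta\sqrt n$ and $1/\sqrt{\mu n}$. We insert (\ref{decay}) into (\ref{pulse2}) and sum the geometric series. This gives
\begin{equation}\label{sum}
\sum_{n=1,2,4,\ldots,m}q(z_m^n)\lesssim\frac{\kappa^{1/4}}{\gamma}+\log\Pe\lesssim\Gamma,\qquad\Gamma=\kappa+\log(1+\Pe).
\end{equation}

Given $k\ge1$, choose $m\le k<2m$. By (\ref{q}) and (\ref{sum}), the pulses contribute $\lesssim\Gamma$ to $\|o_k\|$. Up to time $2m$, the ramp agrees with the pulse $[1-\phi(k/m)]\phi(k/(4m))g$ of length $4m$. By (\ref{pulse2}) it contributes $\lesssim1$. Since also $\|o_0\|\le1$, we conclude that
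\begin{equation}\label{unif}
\sup_k\|y_k\|_V\lesssim\Gamma .
\end{equation}
Lemma \ref{lem-wp} and Theorem \ref{th-freq} now give convergence for every $f$.

It remains to recover the factor $\sigma^k$ when $\sigma<1$. In this case $z_\star=\cT z_\star+UDg$ has a unique solution. The corresponding vector $y_\star=(I+H)^{-1}(z_\star+f)$ satisfies $z_\star=U(2y_\star-z_\star)$. Hence $y_\star\in D(S)$ and $z_\star=(I-S)y_\star$, so $y_\star=x_\star$. By (\ref{coll}), the stationary output $o_\star=Dz_\star-Pg$ has norm at most one. Therefore
\[
\|z_\star\|\le2\|D^{-1}\|=2(1-\sigma^2)^{-1/2}.
\]
If $\sigma<\frac12$, then $\|o_k-o_\star\|=\|D\cT^kz_\star\|\le3\sigma^k$. If $\sigma\ge\frac12$, choose the power of two $m$ with $m\le(1-\sigma^2)^{-1}<2m$. Then $\sigma^{-m}\lesssim1$, so (\ref{unif}) covers $k<m$. For $k\ge m$,
\[
o_k-o_\star=\sum_{n=1,2,4,\ldots,m}D\cT^{k-m}z_m^n+D\cT^{k-m}(z_m^{\rm r}-z_\star).
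\]
By (\ref{coll}), $\|z^{\rm r}_m-z_\star\|\lesssim\sqrt m$ and $\|(I-\cT)(z^{\rm r}_m-z_\star)\|=\|\Delta z^{\rm r}_{m+1}\|\lesssim1/\sqrt m$. Thus $q(z^{\rm r}_m-z_\star)\lesssim1$, and (\ref{q}) and (\ref{sum}) yield
\[
2\|y_k-x_\star\|_V=\|o_k-o_\star\|\lesssim\Gamma\sigma^k .
\]

When $\sigma<1$, Assumption (A) entered this estimate only through (\ref{sum}). Without it, (\ref{pulse2}) still bounds the left side of (\ref{sum}) by a constant times $1+\log m$, and only $m\le(1-\sigma^2)^{-1}$ is needed. We have arrived at the main convergence theorem.

\begin{theorem}\label{th-time}
Let $H\ge\mu I$ be self-adjoint, let $S$ be maximal accretive, and let $\alpha>0$ and $f\in V^*$. There is an absolute constant $C$ for which the half-step iterates of (\ref{hss}) have the following properties.
\begin{enumerate}
\item[(i)] Under Assumption (A), $y_k\to x_\star$ in $V$, and for all $k\ge0$
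\begin{equation}\label{main}
\|y_k-x_\star\|_V\le C\bigl(\kappa+\log(1+\Pe)\bigr)\,\sigma(\alpha)^k\,\|f\|_* .
\end{equation}
\item[(ii)] If $H$ is bounded, then, without Assumption (A),
\[
\|y_k-x_\star\|_V\le C\log\Bigl(\frac{2}{1-\sigma(\alpha)}\Bigr)\,\sigma(\alpha)^k\,\|f\|_* .
\]
\end{enumerate}
\end{theorem}

\section{Application to the continuous and discrete problems}

Let $b$ in (\ref{pde}) be bounded, and let $\lambda_1$ be the first Dirichlet eigenvalue of $-\nabla^2$ in $\Omega$. Take $X=L^2(\Omega\times(0,T))$ and
\[
\|v\|_V^2=\int_0^T\!\!\int_\Omega a\nabla v\cdot\nabla\bar v\dd x\dd t,\qquad H_0=-a_0\nabla^2,\qquad N=b\cdot\nabla .
\]
Let $S_0=\partial_t$ with zero initial value. The first three items of (A) hold with $\mu=a_0\lambda_1$ and $\beta=\|b\|_\infty/\sqrt{a_0}$.

The last item specifies the transport operator. By a theorem of Phillips \cite{Phillips}, two densely defined accretive operators that are formally adjoint have maximal accretive extensions that are adjoint to each other. Applied to $S_0+N$ and $S_0^*-N$, this provides an admissible $S$, and any such $S$ may be used. For smooth $b$ with compact support in $\Omega$, the usual transport operator is admissible.

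By Lemma \ref{lem-wp}, $x_\star$ is a limit in $V$ of functions that vanish at $t=0$ and whose time derivatives converge in $V^*$. So $x_\star$ is the usual weak solution.

For the spatial discretization, replace $L^2(\Omega)$ by a finite-dimensional subspace of $H_0^1(\Omega)$ with the $L^2$ inner product. Define $H$, $H_0$ and $N$ by restricting their forms, and put $S=S_0+N$. The identity in (\ref{hss}) is then represented by the mass matrix. Assumption (A) holds with the same $\kappa$, $\mu$ and $\beta$.

For the discrete-time method, replace the time integral by $\Delta t$ times the sum over the time levels, and put $(S_0v)_j=(v_j-v_{j-1})/\Delta t$ with $v_0=0$. On each level use, for instance, the time averages of $a$ and $b$. The shift is a contraction, so $S_0$ is accretive, and it commutes with $H_0$. Again (A) holds with the same constants. Theorem \ref{th-time} therefore gives the following result.

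\begin{theorem}\label{th-appl}
Let $a$ be real, symmetric and measurable with $0<a_0I\le a\le\kappa a_0I$, let $b$ be real, bounded and divergence free, and put $\Pe=\|b\|_\infty/(a_0\sqrt{\lambda_1})$. Apply the WR-HSS method with zero initial guess to (\ref{pde}), to a conforming Galerkin discretization, or to the backward Euler discretization of the latter. For every $\alpha>0$ and $f\in V^*$, the half-step iterates converge in the energy norm to the solution of the respective problem and satisfy (\ref{main}). The constant $C$ depends on none of $\Omega$, $T$, $\alpha$, the coefficients, the Galerkin space and $\Delta t$.
\end{theorem}

\begin{remark}\rm\hfill
\begin{itemize}
\item The centered differences used in \cite{Yang} satisfy (A) with $\kappa=1$. The number $\Pe$ is bounded independently of the mesh, by the discrete Poincar\'e inequality and because a centered difference is an average of two one-sided differences.
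\item On the basis of experiments, it is suggested in \cite{Yang} that the discrete-time method does not converge for all $\alpha>0$. In exact arithmetic it does. On a fixed grid this already follows from Kellogg's lemma \cite{Kellogg}. What (\ref{main}) adds is the energy norm and the uniform constant.
\end{itemize}
\end{remark}

\section{Extremal and divergent examples}

In this section $d\ge2$, $a=I$ and $T<\infty$.

\subsection{Oscillating flows}

Assume that $\Omega$ contains a ball centered at the origin, and write $x=(r\cos\theta,r\sin\theta,x')$. Fix real smooth functions $\varphi\ne0$ and $0\le\rho\le1$ that are independent of $\theta$ and have compact support in the part of this ball where $r>0$. Let $\rho=1$ on the support of $\varphi$. A \emph{rotating flow} is a field
\[
b=\rho\,W(r)\,(-x_2,x_1,0,\ldots,0)
\]
with $W$ smooth and real. It is divergence free, and $b\cdot\nabla=\rho W\partial_\theta$. Its stream function is $\psi(r,x')=\int_0^r\rho(r',x')W(r')\,r'\dd r'$. Integration by parts gives, for $u,v\in H_0^1(\Omega)$,
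\begin{equation}\label{form}
\Bigl|\int_\Omega(b\cdot\nabla u)\bar v\Bigr|=\Bigl|\int_\Omega\psi\,(\partial_1u\,\partial_2\bar v-\partial_2u\,\partial_1\bar v)\Bigr|\le\|\psi\|_\infty\|\nabla u\|_{L^2}\|\nabla v\|_{L^2}.
\end{equation}

We pose the problem on a bounded time interval $J$, with zero value at its left end. Fix a real $\chi\in C_c^\infty(J)$, $\chi\ne0$. For $\ell\ge1$ put $\lambda=\ell^2$ and
\begin{equation}\label{data}
f=c\,\chi(t)\,\varphi\,\cos(\ell r)\cos\theta,
\end{equation}
where $c>0$ is chosen so that $\|f\|=1$. Note that $\|\partial_tf\|$ does not depend on $\ell$. For a fixed smooth amplitude $A$ with compact support in $\Omega\cap\{r>0\}$, integration by parts shows that $\|Ae^{\pm i\ell r}\|_{H^{-1}}=O(1/\ell)$. Since $|\nabla r|=1$, it follows that
\begin{equation}\label{packet}
\|f\|_*=O(1/\ell),\qquad\|(H-\lambda I)f\|_*=O(1),\qquad\lambda\|f\|_*^2=1+O(1/\ell).
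\end{equation}
The last relation comes from $\lambda(H^{-1}f,f)=1-(H^{-1}(H-\lambda I)f,f)$.

Let $\nu$ be a symmetric probability measure on $\R$, with masses $\nu_j$ at finitely many points $W_j$. With $Z$ as in (\ref{Z}), define
\[
Z_\nu f=\sum_j\nu_j\,Z(\partial_t+W_j\partial_\theta)f .
\]

\begin{lemma}\label{lem-hom}
There is a constant $C_1$, depending only on $\Omega$ and $\varphi$, with the following property. Let $\ell$, $\nu$, $\delta>0$ and a compact set of pairs $(\alpha,\zeta)$ with $\alpha>0$, $|\zeta|<1$ be given. Then there is a rotating flow with $\|b\|_\infty\le C_1\max_j|W_j|$ and $\|\psi\|_\infty\le\delta$ for which
\begin{equation}\label{hom}
\Bigl|\lambda(F(\zeta)f,f)-\frac{\lambda}{\lambda+Y}\Bigr|\le\frac{C_1}{\ell}\bigl(1+\|Z_\nu f-Yf\|\bigr)
\end{equation}
holds for all these pairs and all numbers $Y$ with $\re Y\ge0$.
\end{lemma}

{\em Proof.} Take a $1$-periodic step function $W$ with distribution $\nu$. Choose smooth functions $W^{(n)}$, bounded by $\max_j|W_j|$, that agree with $W(nr)$ outside a set of $r$ of measure $1/n$. Since $\nu$ has mean zero, the stream functions of the corresponding flows tend to zero uniformly.

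The operator $S_n=\partial_t+\rho W^{(n)}\partial_\theta$ acts separately for each $(r,x')$. Hence, up to an error that tends to zero in $X$,
\[
Z(S_n)f-Z_\nu f=\sum_j\bigl({\bf1}_{\{W(nr)=W_j\}}-\nu_j\bigr)\,Z(\partial_t+W_j\partial_\theta)f .
\]
For almost every $t$, each term tends to zero weakly in $L^2(\Omega)$, and so strongly in $H^{-1}(\Omega)$. By dominated convergence it tends to zero in $V^*$. The convergence is uniform in $(\alpha,\zeta)$, because the multipliers are bounded and the vectors $Z(\partial_t+W_j\partial_\theta)f$ range over a compact subset of $X$. Fix $n$ with $\|Z(S_n)f-Z_\nu f\|_*\le1$ and $\|\psi\|_\infty\le\delta$. We have
\[
\frac{f}{\lambda+Y}-F(\zeta)f=\frac1{\lambda+Y}\,F(\zeta)\bigl[(H-\lambda I)f+(Z(S_n)-YI)f\bigr].
\]
Pair this identity with $\lambda f$. Then (\ref{hom}) follows from $|\lambda+Y|\ge\lambda$, $\|F(\zeta)\|_{V^*\to V}\le1$, (\ref{packet}) and the Poincar\'e inequality. \hfill$\square$

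\subsection{Sharpness of the estimates}

Here the constants $c$ and $C$ may depend on $\Omega$ and $T$. Let $J=(0,T)$ and $k\ge1$. With Landau's function $B_k$, put
\[
Y(\zeta)=\lambda\,\frac{1-B_k(\zeta)}{1+B_k(\zeta)},\qquad\alpha=Y(0)=\lambda\,\frac{1-c_k}{1+c_k}\in(0,\lambda).
\]
The rational function $Y$ has positive real part in the disc and is imaginary on the circle. It has real coefficients, and $Y(1)=0$. Its Herglotz representation is therefore
\[
Y(\zeta)=\alpha\sum_j\nu_j\frac{1-\zeta u_j}{1+\zeta u_j},\qquad u_j=\frac{\alpha-iW_j}{\alpha+iW_j},
\]
with a finitely supported symmetric probability measure $\nu$.

A pole $e^{i\eta}$ of $Y$ corresponds to $|W_j|=\alpha|\cot(\eta/2)|$. If $0\le\eta<\pi/k$, the argument of $\Pi_k(e^{i\eta})$ lies in $[0,k\eta]$. The argument of $B_k(e^{i\eta})$ then lies in $[-k\eta,k\eta]$, so $e^{\pm i\eta}$ are not poles. Hence $|W_j|\le\alpha k$.

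By the symmetry of $\nu$, we have $\sum_j\nu_jZ(W_j\partial_\theta)f=Y(\zeta)f$. Let $U'$ and $U''$ be the operators $U$ for $S'=\partial_t+W_j\partial_\theta$ and $S''=W_j\partial_\theta$. The resolvent identity gives
\[
(Z(S')-Z(S''))f=4\alpha^2\zeta\,(I+\zeta U')^{-1}(\alpha I+S')^{-1}(\alpha I+S'')^{-1}(I+\zeta U'')^{-1}\partial_tf .
\]
Thus $\|Z_\nu f-Y(\zeta)f\|\le4(1-|\zeta|)^{-2}\|\partial_tf\|$. Lemma \ref{lem-hom} yields a flow with $\|b\|_\infty\le C\ell^2k$ and
\[
\Bigl|\lambda(F(\zeta)f,f)-\frac{1+B_k(\zeta)}2\Bigr|\le\frac{Ck^2}{\ell}\qquad\mbox{for }|\zeta|=1-\frac1{2k}.
\]
By (\ref{gen}) and Cauchy's estimates, $|\lambda(y_k,f)-(1+G_k)/2|\le Ck^3/\ell$. With (\ref{packet}) we obtain
\[
\Bigl(1+\frac C\ell\Bigr)\frac{\|y_k\|_V}{\|f\|_*}\ge\frac{1+G_k}2-\frac{Ck^3}{\ell}.
\]
Letting $\ell\to\infty$ proves the first part of the next theorem. For the second, take $\ell=k^3$, so that $\|b\|_\infty\le Ck^7$, and use $\|x_\star\|_V\le\|f\|_*$.

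\begin{theorem}\label{th-sharp}
Consider the WR-HSS method for (\ref{pde}) with $d\ge2$, $a=I$ and $T<\infty$. Let $f$ be smooth, and let $b$ be smooth, compactly supported, divergence free and independent of time. For every $k\ge1$,
\[
\sup_{\alpha,\,b,\,f}\frac{\|y_k\|_V}{\|f\|_*}=\frac{1+G_k}{2}.
\]
Moreover, there is $c>0$ such that, for every sufficiently large $Q$, one can choose $b$ with $\|b\|_\infty\le Q$, and $\alpha$, $f$ and $k$, so that $\|y_k-x_\star\|_V\ge c\log Q\,\|f\|_*>0$.
\end{theorem}

\subsection{A divergent problem}

We allow under-relaxation with a parameter $0<\omega\le1$: after each step of (\ref{hss}), the vector $x^{(k+1)}$ is replaced by $(1-\omega)x^{(k)}+\omega x^{(k+1)}$. The choice $\omega=\frac12$ is the Douglas--Rachford method. One step of (\ref{hss}) is an affine map. So the relaxed $x^{(k)}$ and $y_k$ are averages of the unrelaxed $x^{(j)}$ and $y_j$, $j\le k$, with the weights $\binom kj\omega^j(1-\omega)^{k-j}$. In particular, the first bound of Theorem \ref{th-freq} remains valid. Formula (\ref{gen}) becomes
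\begin{equation}\label{genrel}
\sum_{k\ge0}y_k\zeta^k=\frac{F(\zeta')f}{1-\zeta},\qquad\zeta'=\frac{\omega\zeta}{1-(1-\omega)\zeta}.
\end{equation}

\begin{lemma}\label{lem-stage}
For every bounded interval $J$ there is a real $f\in C_c^\infty(\Omega\times J)$ with $\|f\|=1$ that has the following property. For all $\Lambda,\delta>0$ and every compact $\mathcal P\subset(0,\infty)\times(0,1]$, there are a rotating flow with $\|\psi\|_\infty\le\delta$ and an integer $K$ such that
\[
\max_{k\le K}|(y_k,f)|\ge\Lambda\qquad\mbox{for all }(\alpha,\omega)\in\mathcal P .
\]
\end{lemma}

{\em Proof.} \emph{Step 1: averages of the iterates.} Take $f$ from (\ref{data}). Let $L$ be a positive integer and let $m$ be a positive multiple of $L$. Put $\zeta=e^{-s/m}$ and $\Phi(s)=\lambda(F(\zeta')f,f)$. By (\ref{genrel}) and Cauchy's formula,
\begin{equation}\label{avg}
\frac Lm\sum_{m\le k<m+m/L}\lambda(y_k,f)=\frac1{2\pi i}\int_{1-i\pi m}^{1+i\pi m}\Phi(s)\,\Xi_m(s)\dd s,\qquad\Xi_m(s)=\frac{Le^s(e^{s/L}-1)}{4m^2\sinh^2(s/(2m))}.
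\end{equation}
As $m\to\infty$, the kernels converge locally uniformly to $\Xi(s)=Le^s(e^{s/L}-1)/s^2$. On their paths, $\Xi_m$ and $\Xi$ are bounded by an absolute multiple of $\min\{|s|^{-1},L|s|^{-2}\}$. The integral of this majorant over $\re s=1$ is at most $2\pi C_2(1+\log L)$, with an absolute constant $C_2$.

We now fix $\ell$, and thereby $f$ and $\lambda$, so large that $\lambda\|f\|_*^2\le2$ and
\[
\varepsilon:=\frac{C_1}{\ell}(2+\|\partial_tf\|)\le\frac1{32C_2}.
\]
Then $|\Phi|\le2$ for every flow.

\emph{Step 2: the target function.} Define
\[
\Theta(s)=\frac s4\int_0^2e^{-st}\log\frac1{|1-t|}\dd t=\frac{e^{-s}}2\int_0^1\frac{\sinh(su)}u\dd u .
\]
On the imaginary axis, $|\Theta|\le\frac12\int_0^\pi u^{-1}\sin u\dd u<0.93$. In the right half-plane $\Theta$ grows at most linearly, so the same bound holds there by the Phragm\'en--Lindel\"of principle. Put $\Phi_\star=(1+\Theta)/2$. Then $\Phi_\star(s)/s$ is the Laplace transform of $\frac12+\frac18\log^+(1/|1-t|)$. Laplace inversion for the primitive of this function gives its mean over $(1,1+1/L)$:
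\begin{equation}\label{target}
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\Phi_\star(s)\,\Xi(s)\dd s=\frac12+\frac{1+\log L}8 .
\end{equation}
Choose $L$ with $1+\log L\ge16\lambda\Lambda$. Choose a compact segment $\Sigma$ of the line $\re s=1$ outside which the majorant has integral at most $2\pi/12$.

The function $Y_\star=\lambda(1-\Theta)/(1+\Theta)$ is bounded and has positive real part in the closed right half-plane. It is real on the positive axis, and $\Phi_\star=\lambda/(\lambda+Y_\star)$. By the Poisson formula,
\[
Y_\star(s)=\frac1\pi\int_0^\infty\frac{2s}{s^2+\eta^2}\,\re Y_\star(i\eta)\dd\eta .
\]
Riemann sums therefore provide finitely many $p_j,\eta_j>0$ such that
\[
Y(s)=\sum_j\frac{2p_js}{s^2+\eta_j^2}\qquad\mbox{satisfies}\qquad\Bigl|\frac\lambda{\lambda+Y}-\Phi_\star\Bigr|\le\varepsilon\quad\mbox{on }\Sigma .
\]

\emph{Step 3: the flow.} For large $R$, let $\nu$ have mass $p_j/R$ at each of the points $\pm R/\eta_j$, and its remaining mass at $0$. For $(\alpha,\omega)\in\mathcal P$, let $m$ be a multiple of $L$ nearest to $R/(2\alpha\omega)$. We evaluate (\ref{Z}) at $\zeta'$, where $w=(1-\zeta)/(1-\zeta+2\omega\zeta)$. The limits below are taken as $R\to\infty$, and they are uniform for $s\in\Sigma$ and $(\alpha,\omega)\in\mathcal P$.

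We have $w\to0$ and $s_R:=Rw/\alpha\to s$. For every maximal accretive $S'$, $\|(I+s_RS')^{-1}\|\le|s_R|/\re s_R$. Take $S'=R^{-1}\partial_t+v\partial_\theta$ with $v=\pm1/\eta_j$. By (\ref{Z}) and the resolvent identity,
\[
R^{-1}Z(RS')f=\frac{\alpha w}Rf+(1-w^2)S'(I+s_RS')^{-1}f\ \longrightarrow\ v\partial_\theta(I+sv\partial_\theta)^{-1}f .
\]
Since $\partial_\theta^2f=-f$, the limits for the two signs add up to $2s(s^2+\eta_j^2)^{-1}f$. For the mass at zero, $Z(\partial_t)f\to\partial_tf$. Hence
\[
Z_\nu f\to Y(s)f+\partial_tf .
\]
Fix $R$ so large that, uniformly on $\mathcal P$, the segment $\Sigma$ lies in the path of (\ref{avg}),
\[
\|Z_\nu f-Y(s)f\|\le1+\|\partial_tf\|\quad\mbox{on }\Sigma,\qquad\mbox{and}\qquad\frac1{2\pi}\int_\Sigma|\Xi_m-\Xi|\,|\mathrm ds|\le\frac14 .
\]
The pairs $(\alpha,\zeta')$ that occur now lie in a compact set. Lemma \ref{lem-hom} gives a flow with $\|\psi\|_\infty\le\delta$ for which $|\Phi-\Phi_\star|\le2\varepsilon$ on $\Sigma$.

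We compare (\ref{avg}) with (\ref{target}). The parts outside $\Sigma$ contribute at most $\frac2{12}+\frac1{12}$. The change of kernel on $\Sigma$ contributes at most $\frac14$. The difference $\Phi-\Phi_\star$ contributes at most $2\varepsilon C_2(1+\log L)\le(1+\log L)/16$. So (\ref{avg}) has modulus at least $(1+\log L)/16\ge\lambda\Lambda$. It suffices to take for $K$ twice the largest value of $m$. \hfill$\square$

\medskip
We now place these flows in successive time intervals. Let $J_j=(4^{-j}T,2\cdot4^{-j}T)$ for $j\ge1$, and let $f^j$ be the function that Lemma \ref{lem-stage} provides for $J_j$. We choose numbers $\epsilon_j>0$, flows $b_j$ and integers $K_j$ recursively. First take $\epsilon_j$ so small that
\begin{equation}\label{small}
\epsilon_j\|f^j\|_{C^j}\le2^{-j},\qquad\epsilon_j\,G_{K_i}\|f^j\|_*\|f^i\|_*\le2^{-j}\quad(i<j).
\end{equation}
Then obtain $b_j$ and $K_j$ from the lemma with $\Lambda=j/\epsilon_j$, a given $\delta>0$, and $\mathcal P_j=[1/j,j]\times[1/j,1]$. Take cutoffs $0\le\chi_j\le1$ in $C_c^\infty(0,T)$, with disjoint supports and with $\chi_j=1$ on $J_j$. Put
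\[
b=\sum_j\chi_j(t)\,b_j,\qquad f=\sum_j\epsilon_jf^j .
\]
Then $f$ is smooth on $\overline\Omega\times[0,T]$, $b$ is smooth for $t>0$, and the stream function of $b$ is bounded by $\delta$.

Write $b\cdot\nabla=\mathcal W(r,x',t)\,\partial_\theta$. The substitution $\theta\mapsto\theta+\int_T^t\mathcal W\dd t'$ defines a unitary operator $\mathcal R$ on $X$. The transport operator with zero initial value is $S=\mathcal R^{-1}S_0\mathcal R$, and it is maximal accretive.

By (\ref{form}) and Lions' theorem \cite{DL}, the operator in (\ref{pde}) is an isomorphism from $\{u\in V:\partial_tu\in V^*,\ u(0)=0\}$ onto $V^*$. Smooth functions that vanish near $t=0$ and near $\partial\Omega$ are dense in the former space, and they lie in $V\cap D(S)$. So the problem is well posed in the sense of Section 2, and $x_\star$ is its unique weak solution.

Let $(\alpha,\omega)\in\mathcal P_j$ and $k\le K_j$. We split $(y_k,f^j)$ into the contributions of the data $\epsilon_if^i$.
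\begin{itemize}
\item Both half steps are causal in $t$. The terms with $i<j$ therefore vanish, since $J_i$ comes after $J_j$.
\item For $i=j$, the iterates vanish before $J_j$, and on $J_j$ they equal $\epsilon_j$ times those of Lemma \ref{lem-stage}.
\item The terms with $i>j$ have total modulus at most one, by Theorem \ref{th-freq} and (\ref{small}).
\end{itemize}
Since $\|f^j\|=1$, we get $\max_{k\le K_j}\|y_k\|\ge j-1$. Every pair $(\alpha,\omega)$ belongs to $\mathcal P_j$ for all large $j$.

Finally, $x^{(k)}-y_k$ is bounded in $X$. Indeed, for $\omega=1$ we have $2\alpha(x^{(k+1)}-y_k)=z_{k+1}-z_k$, whose norm does not increase with $k$, and $y_{k+1}-y_k$ is a Taylor coefficient of the bounded function $F(\zeta)f$. For $\omega<1$ the bound follows by averaging. This proves our last result.

\begin{theorem}\label{th-div}
Let $\Omega\subset\R^d$ be a bounded domain with $d\ge2$, and let $T<\infty$, $a=I$ and $\delta>0$. There are a real $f\in C^\infty(\overline\Omega\times[0,T])$ and a divergence-free $b\in C^\infty(\overline\Omega\times(0,T])$, vanishing near $\partial\Omega$, with the following properties.
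\begin{enumerate}
\item[(i)] For all $t>0$ and $u,v\in H_0^1(\Omega)$, $|\int_\Omega(b\cdot\nabla u)\bar v|\le\delta\|\nabla u\|_{L^2}\|\nabla v\|_{L^2}$. Problem (\ref{pde}) is well posed.
\item[(ii)] For every $\alpha>0$ and every $0<\omega\le1$, the WR-HSS iterates $x^{(k)}$ and $x^{(k+\frac12)}$, started from zero, both form unbounded sequences in $L^2(\Omega\times(0,T))$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For small $\delta$ this problem is easy for other methods. The waveform relaxation that takes the convection from the previous iterate contracts the energy error by the factor $\delta$. Also, by Theorem \ref{th-freq}, the arithmetic means of the unrelaxed half-step iterates converge to the solution.
\end{remark}

\section{Conclusions}

In the energy norm, the HSS iterates behave like partial sums of a bounded power series. Their worst-case growth is given exactly by the Landau constants, they can diverge for a well-posed problem, and their arithmetic means converge for every well-posed problem. For uniformly elliptic symmetric diffusion and divergence-free convection with bounded measurable coefficients, the half-step iterates of the WR-HSS method converge to every weak solution. The continuous-time and backward Euler methods then obey the same error bound, whose constant is independent of the discretization and grows only logarithmically with the P\'eclet number.

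Two points are not settled here. We have not determined the best dependence of (\ref{main}) on the contrast $\kappa$. Also, when $H$ is unbounded, our convergence theorem gives no rate for the individual iterates.

\end{document}
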